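# On the termination of a filter that deletes nearly dominated entries

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many pairs a filter can accept before the constraint violation falls below $\varepsilon$, when a new pair may delete entries that it only nearly dominates. Objective values and violations are assumed bounded. We treat the two standard envelopes and all scale-invariant deletion rules that satisfy mild boundedness and monotonicity conditions. Two slopes attached to the rule decide the answer. When they differ, the worst-case number is either polynomial in $1/\varepsilon$, or equal to $\exp\{(L-\ln L)^2/(2\ln(1/\beta))+O(L)\}$, or infinite. Here $L=\ln(1/\varepsilon)$ and $\beta$ is the reduction factor of the envelope. The second case occurs for every positive deletion margin smaller than the acceptance margin, and equal margins already allow infinite runs. No rule in the class combines polynomial runs with storage $o(1/\varepsilon)$, whereas a rule based on a fixed grid does. The lower bounds are realized by an SQP-filter method on smooth separable problems.

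**Keywords** constrained optimization, filter method, deletion rule, worst-case complexity, global convergence

**MSC(2020)** 65K05, 90C30, 90C60

## 1 Introduction

This paper concerns the filter technique for problems such as

$$\min\ f(x,y)=f_1(x)+f_2(y)\quad\text{s.t.}\quad c(x,y)=0. \tag{1.1}$$

A filter is a list of pairs $(\theta,f)$, where $\theta$ measures the constraint violation. A trial point has to improve on each entry, by a margin, in one of the two coordinates. Convergence proofs use the fact that this cannot happen infinitely often while $f$ is bounded and $\theta$ stays away from zero. Implementations also delete entries to keep the list short. We ask how much a filter may delete, and at what cost.

Three kinds of deletion have been used. The first, due to Fletcher and Leyffer [6], removes the entries that the new pair dominates. With the slanting envelope of Chin and Fletcher [2], also used in [7], this never shrinks the forbidden region. The second, found in Fletcher et al. [5], removes an entry only when its whole forbidden region is covered by that of the new pair. In both settings deletion has no effect on later acceptance, and the usual area argument bounds the number of pairs with $\theta\ge\varepsilon$ by $O(\varepsilon^{-2})$.

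The third kind appears in the derivative-free trust region algorithm of Xue and Sun [10, (2.16)] for (1.1). It removes every entry lying in the region that the new pair forbids, margin included. The forbidden region can then shrink, so the area argument given for [10, Lemma 4.6] does not apply. We know of no analysis of rules of this kind.

Similar issues arise for archives in multiobjective optimization. Laumanns et al. [8] observed that archives can deteriorate, and designed update rules that prevent it, one of them based on a logarithmic grid. Our purpose is to measure the effect of deterioration when it is allowed.

We attach two slopes $\kappa_-$ and $\kappa_+$ to each scale-invariant deletion rule satisfying Assumption 2.1 below. Let $N(\varepsilon)$ be the largest number of pairs that can be accepted in succession from $[\varepsilon,1]\times[0,1]$. We prove that $N(\varepsilon)$ is polynomial in $1/\varepsilon$ if $\kappa_+=\infty$, and infinite for small $\varepsilon$ if $\kappa_->\kappa_+$. If $\kappa_-<\kappa_+<\infty$, then

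$$\ln N(\varepsilon)=\frac{(L-\ln L)^2}{2a}+O(L),\qquad L=\ln\frac1\varepsilon,\quad a=\ln\frac1\beta, \tag{1.2}$$

where $\beta$ is the reduction of $\theta$ required by the envelope. The main term does not depend on the deletion rule, so an arbitrarily small deletion margin already produces it. The boundary $\kappa_-=\kappa_+$ is settled only for rules defined by margins, where it allows infinite runs. The rule of [10] lies exactly on this boundary.

Section 2 introduces the rules and their slopes. Section 3 states the filter process and an SQP method built on it. Section 4 proves the classification, gives a rule with optimal storage, and transfers the lower bounds to the SQP method. Section 5 concludes.

## 2 The filter framework and deletion rules

### 2.1 The acceptance test

Fix $\beta\in(0,1)$, $\gamma>0$ and $\nu\in\{0,1\}$. A pair $z=(\theta_z,f_z)$ is *acceptable* for an entry $u=(\theta_u,f_u)$ if

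$$\theta_z<\beta\theta_u\qquad\text{or}\qquad f_z<f_u-\begin{cases}\gamma\theta_u,&\nu=0,\\ \gamma\theta_z,&\nu=1.\end{cases} \tag{2.1}$$

We call the envelope *flat* if $\nu=0$, as in [5, 10], and *slanting* if $\nu=1$, as in [2, 7]. For positive violations, put

$$\tau=\theta_z/\theta_u,\qquad \varphi=(f_z-f_u)/\theta_u.$$

Then (2.1) says that $(\tau,\varphi)$ belongs to

$$A=\{(\tau,\varphi)\mid \tau<\beta\ \text{ or }\ \varphi<-\gamma\tau^\nu\}.$$

### 2.2 Scale-invariant deletion

A *deletion rule* is a set $D\subset(0,\infty)\times\mathbb R$. We say that $z$ *deletes* $u$ if $(\tau,\varphi)\in D$. The following is assumed of every deletion rule.

**Assumption 2.1.** *Both coordinates are bounded above on $D$. If $(\tau,\varphi)\in D$, then $D$ contains $\{\tau\}\times(-\infty,\varphi]$, and it contains $(0,\tau]\times(-\infty,-C]$ for some $C$.*

This covers the empty rule, the rule $\{\tau\le1,\ \varphi\le\gamma(\tau-1)\}$ of [5], and the following family.

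**Definition 2.2.** For $\alpha\in(0,1]$ and $\delta\ge0$, the *margin rule* is

$$D(\alpha,\delta)=\{(\tau,\varphi)\mid \tau\le1/\alpha,\ \varphi\le\delta\tau^{1-\nu}\}.$$

Thus $z$ deletes $u$ when $u$ would be unacceptable for $z$ with $(\alpha,\delta)$ in place of $(\beta,\gamma)$. Ordinary dominance is $D(1,0)$. The update (2.16) of [10], applied to the older entries, is the case $\nu=0$, $\alpha=\beta=1-\gamma$, $\delta=\gamma$.

### 2.3 The two slopes

The set $A\cap D$ describes how one pair can replace another. Define

$$\kappa_-=\sup\Big(\{0\}\cup\Big\{\frac{\varphi}{1-\tau}\ \Big|\ (\tau,\varphi)\in A\cap D,\ \tau<1\Big\}\Big),$$

$$\kappa_+=\inf\Big\{\frac{-\varphi}{\tau-1}\ \Big|\ (\tau,\varphi)\in A\cap D,\ \tau>1\Big\},$$

with $\inf\emptyset=\infty$. A replacement can raise $f$ by at most $\kappa_-$ per unit of violation removed. It must lower $f$ by at least $\kappa_+$ per unit of violation added.

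Assumption 2.1 and the form of $A$ give $\kappa_-<\infty$ and $\kappa_+>0$. Moreover, $\kappa_+=\infty$ exactly when no pair can delete an entry of smaller violation. For a margin rule the extremes are approached at $\tau=\beta$ and $\tau=1/\alpha$, so

$$\kappa_-=\frac{\delta\beta^{1-\nu}}{1-\beta},\qquad \kappa_+=\frac{\gamma\alpha^{1-\nu}}{1-\alpha}. \tag{2.2}$$

## 3 A filter algorithm with deletion

We first separate the filter from the method that supplies its pairs.

**Algorithm 3.1** (Filter process).

**Step 0.** Set $\mathcal F_0=\emptyset$ and $k=1$.

**Step 1.** Receive a pair $z_k=(\theta_k,f_k)\in(0,1]\times[0,1]$ that is acceptable for every entry of $\mathcal F_{k-1}$.

**Step 2.** Remove from $\mathcal F_{k-1}$ the entries that $z_k$ deletes, and add $z_k$ to obtain $\mathcal F_k$. Increase $k$ by one and go to Step 1.

A finite or infinite sequence admitted by this process is a *run*. It is an *$\varepsilon$-run* if every $\theta_k\ge\varepsilon$. Let $N(\varepsilon)$ and $M(\varepsilon)$ be the suprema, over $\varepsilon$-runs, of the length and of the filter size. Asymptotic statements refer to $\varepsilon\to0$, with constants depending only on $\beta,\gamma,\nu$ and $D$.

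The next algorithm follows [7]. We use it for (1.1) with a scalar constraint, $w=(x,y)$ and $\theta=|c|$.

**Algorithm 3.2** (SQP-filter iteration). A point $w$, a symmetric matrix $B$, a radius $\triangle$ and a constant $\eta\in(0,1)$ are given.

**Step 1.** Minimize $q(d)=\nabla f(w)^{\rm T}d+\frac12d^{\rm T}Bd$ subject to $c(w)+\nabla c(w)^{\rm T}d=0$ and $\|d\|_\infty\le\triangle$.

**Step 2.** Test whether the pair of $w+d$ satisfies (2.1) for every filter entry and for the pair of $w$. If $q(d)<0$, test also whether $f(w)-f(w+d)\ge-\eta q(d)$.

**Step 3.** If the tests succeed and $q(d)\ge0$, insert the pair of $w$ as in Step 2 of Algorithm 3.1. Whenever the tests succeed, move to $w+d$ without reducing $\triangle$.

Our examples start with an empty filter and $\triangle\ge3$. No subproblem in them is infeasible and no test fails, so restoration and radius reduction need not be specified.

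**Remark 3.1.** Any bounded range of $(\theta,f)$ can be mapped to the unit square. This multiplies $\gamma$, $\kappa_-$ and $\kappa_+$ by a common factor and leaves $\beta$ unchanged.

**Remark 3.2.** Enlarging $D$ can only shrink each $\mathcal F_k$. A run for $D$ is therefore a run for every larger rule.

**Example 3.3.** Take the rule of [10], and let $\omega_k=\frac12+2^{-k-1}$. Set

$$z_{2k-1}=(\omega_k,\ \omega_k),\qquad z_{2k}=\big((1-\gamma)\omega_{k+1},\ \omega_k+\gamma(1-\gamma)\omega_{k+1}\big).$$

Since $\omega_{k+1}<\omega_k$, the pair $z_{2k}$ passes the first test in (2.1) against $z_{2k-1}$, and $z_{2k+1}$ passes the second against $z_{2k}$. Each pair deletes its predecessor. This is an infinite run with $\theta_k\ge(1-\gamma)/2$. Hence the conclusion of [10, Lemma 4.6] does not follow from the filter rules and boundedness alone.

The next lemma is the basis of our upper bounds.

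**Lemma 3.4.** *Let $\kappa_-<\kappa<\kappa_+$ and $P(z)=f_z+\kappa\theta_z$. There are $\rho\in(1,1/\beta]$ and $\mu>0$ with the following property. If $z$ is acceptable for $u$, and either $z$ deletes $u$ or $1/\rho\le\theta_z/\theta_u\le\rho$, then*

$$P(z)\le P(u)-\mu\theta_u.$$

*Proof.* Choose $\rho\in(1,1/\beta]$ with $\kappa(\rho-1)\le\gamma\beta/2$. We bound

$$\frac{P(z)-P(u)}{\theta_u}=\varphi+\kappa(\tau-1).$$

If $\beta\le\tau\le\rho$, acceptability gives $\varphi<-\gamma\beta$, and the expression is at most $-\gamma\beta/2$. In the remaining cases $(\tau,\varphi)\in A\cap D$. If $\tau<\beta$, the expression is at most $-(\kappa-\kappa_-)(1-\beta)$. If $\tau>\rho$, then $\kappa_+<\infty$ and the expression is at most $-(\kappa_+-\kappa)(\rho-1)$. □

## 4 Convergence analysis

In Lemmas 4.1–4.3 we assume $\kappa_-<\kappa_+$, fix $\kappa,\rho,\mu$ as in Lemma 3.4, and write $P_i=P(z_i)\in[0,1+\kappa]$. Termination resembles the multiset arguments of Dershowitz and Manna [4]. To get a sharp bound, we give each time a different finite code and count the codes.

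Let *strip* $j\ge0$ consist of the pairs with $\rho^{-j-1}<\theta\le\rho^{-j}$, and put $h_j=\mu\rho^{-j-1}$. A pair $z$ in strip $j$ has *cell* $(j,\lfloor P(z)/h_j\rfloor)$, and

$$\mu\theta_z/\rho\le h_j<\mu\theta_z. \tag{4.1}$$

An $\varepsilon$-run lies in the first $K=\lfloor L/\ln\rho\rfloor+1$ strips. Given a run and a starting time $t_0$, define for $t\ge t_0$

$$S_t=\{i\mid t_0\le i\le t,\ \ P_i\le P_l\ \text{ for all } i\le l\le t\}.$$

The *code* of $t$ is the set of cells of the pairs $z_i$ with $i\in S_t$.

**Lemma 4.1.** *Every $z_i$ with $i\in S_t$ belongs to $\mathcal F_t$. If $i<l$ are in $S_t$, then $P_i\le P_l$, the pair $z_l$ is acceptable for $z_i$, and the two lie in different strips. Distinct times have distinct codes.*

*Proof.* By Lemma 3.4, an entry can only be deleted by a pair of smaller potential $P$. Thus $z_i$ stays in the filter from time $i$ to time $t$, and $z_l$ is acceptable for it. If the two shared a strip, Lemma 3.4 would give $P_l<P_i$.

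Suppose that $t<t'$ have the same code. Let $j$ minimize $P_j$ over $t<j\le t'$. Then $j\in S_{t'}$, so some $z_i$ with $i\in S_t$ has the same cell as $z_j$. Either $z_i$ is deleted by some $z_l$ with $t<l<j$, or $z_j$ is tested against $z_i$. In both cases Lemma 3.4 and the choice of $j$ give $P_j\le P_i-\mu\theta_i$. By (4.1) the two cells differ, a contradiction. □

**Lemma 4.2.** *If $\kappa_-<\kappa_+$, then $\ln N(\varepsilon)\le L^2/(2a)-(L/a)\ln L+O(L)$.*

*Proof.* Take $t_0=1$. By Lemma 4.1 it suffices to count the codes that can occur in an $\varepsilon$-run.

Call $i\in S_t$ a *record* if $\theta_i<\theta_l$ for all earlier $l\in S_t$. Call a record a *leader* if it is the first record, or if its violation is less than $\beta$ times that of the preceding record. Label each strip according to whether it holds a leader, another record, a non-record, or no member of $S_t$. There are at most $4^K=e^{O(L)}$ labelings. Fix one that occurs.

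We first show that a non-leader $i$ has few possible cells. If $i$ is a record, let $l$ be the preceding record. Otherwise let $l$ be the earliest member of $S_t$ with $\theta_l<\theta_i$. This is the record of largest violation below $\theta_i$. In both cases $l<i$, $\theta_i\ge\beta\theta_l$, and the labeling determines the strip of $l$.

Acceptability now forces $f_i<f_l$, so

$$P_l\le P_i<P_l+\kappa\theta_i.$$

The cell of $z_l$ determines $P_l$ to within $\mu\theta_l\le\mu\theta_i/\beta$. By (4.1), it leaves $O(1)$ possible cells for $z_i$. Treat the records in order of decreasing violation, and then the non-records. This shows that the cells of the leaders determine the code up to $e^{O(L)}$ choices.

Suppose that there are $r$ leaders. Their violations decrease by factors smaller than $\beta$ and lie in $[\varepsilon,1]$. Hence $r\le L/a+1$, their sum is at most $1/(1-\beta)$, and their product is at least $\varepsilon^r\beta^{-r(r-1)/2}$.

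Let $H_1,\dots,H_r$ be the heights $h_j$ of their strips, in order of time. A choice of their cells is a box in $\mathbb R^r$ with these side lengths, and distinct choices give disjoint boxes. A box that occurs contains a nondecreasing vector with coordinates in $[0,1+\kappa]$. It therefore lies in the simplex

$$\xi_1\ge-H_1,\qquad \xi_{i+1}-\xi_i\ge-H_i-H_{i+1}\quad(i<r),\qquad \xi_r\le1+\kappa+H_r,$$

whose volume is $(1+\kappa+2\sum H_i)^r/r!$. Dividing by $\prod H_i$ and using (4.1), we find that the logarithm of the number of choices is at most

$$rL-\tfrac12ar^2-r\ln r+O(L). \tag{4.2}$$

Put $R=L/a$. We have $rL-\frac12ar^2=L^2/(2a)-\frac12a(r-R)^2$, and convexity gives $r\ln r\ge R\ln R+(1+\ln R)(r-R)$. So (4.2) is at most

$$\frac{L^2}{2a}-R\ln R+\frac{(1+\ln R)^2}{2a}+O(L),$$

which proves the lemma. □

The bound improves when an entry of smaller violation is never deleted.

**Lemma 4.3.** *If $\kappa_+=\infty$, then $N(\varepsilon)\le\varepsilon^{-O(1)}$, and $M(\varepsilon)\ge1/(3\gamma\varepsilon)$ for $\varepsilon\le1/2$.*

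*Proof.* For $j<K$, let

$$m_j(t)=\min\{P_i\mid i\le t,\ \theta_i\le\rho^{-j}\},\qquad \min\emptyset=\infty.$$

A pair attaining this minimum belongs to $\mathcal F_t$, because a pair deleting it would have smaller potential and no larger violation.

Call $t$ a *break* if some $\lfloor m_j/h_j\rfloor$ changes between $t-1$ and $t$. Each $m_j$ is nonincreasing, so there are at most $\sum_{j<K}(2+(1+\kappa)/h_j)=O(1/\varepsilon)$ breaks.

Consider an interval of times without a break, and a pair $z_t$ of that interval in strip $j$. Then $m_j(t-1)$ is finite. It is attained by some $u\in\mathcal F_{t-1}$, and $\theta_t>\theta_u/\rho\ge\beta\theta_u$. Hence $f_t<f_u$, and

$$m_j(t)\le P_t<m_j(t-1)+\kappa\rho^{-j}.$$

Throughout the interval, then, only $O(1)$ cells of each strip are used. Apply Lemma 4.1 with $t_0$ the first time of the interval. The interval has length at most $e^{O(K)}=\varepsilon^{-O(1)}$, which proves the first claim.

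For the second, let $\theta_k$ increase strictly within $[\varepsilon,2\varepsilon]$ while $f_k$ decreases from $1$ in steps of $3\gamma\varepsilon$. Every pair is accepted and none is deleted. □

We turn to lower bounds. When an entry can be pushed toward larger violation, it frees the region that it used to forbid. This allows the filter to act as a counter with about $L/a$ digits.

**Lemma 4.4.** *If $\kappa_+<\infty$, then $\ln N(\varepsilon)\ge L^2/(2a)-(L/a)\ln L-O(L)$ and $M(\varepsilon)=O(L)$.*

*Proof.* By Assumption 2.1, $D\supset(0,\tau_1]\times(-\infty,-C]$ for some $\tau_1>1$ and $C>\gamma$. Consequently $z$ is acceptable for $u$ and deletes it whenever, for some $\Theta$,

$$\theta_u,\theta_z\le\Theta,\qquad \theta_z\le\tau_1\theta_u,\qquad f_z\le f_u-C\Theta. \tag{4.3}$$

Fix an integer $p$ with $\tau_1^p\ge e^{a+1}$, and let $L$ be large. Put $\Theta_j=\varepsilon e^{j(a+1/L)}$, so that $\Theta_j<\beta\Theta_{j+1}$. Let $r$ be the largest integer with $\Theta_{r-1}\le L^{-2}$. Then $r=L/a+O(\ln L)$, and

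$$n_j=\Big\lfloor\frac1{(p+1)Cr\Theta_j}\Big\rfloor\ge1\qquad(0\le j<r).$$

We define sequences $R_0,\dots,R_{r-1}$ recursively. The pairs that $R_j$ contributes itself take, in order, the objective values

$$1-j/r-iC\Theta_j,\qquad i=1,\dots,(p+1)n_j, \tag{4.4}$$

all of which are at least $1-(j+1)/r$. The sequence $R_0$ consists of these values with violation $\Theta_0$. For $j\ge1$, the sequence $R_j$ repeats the following two steps $n_j$ times.

1. Present a copy of $R_{j-1}$.
2. Present a *carry*: $p+1$ pairs whose violations increase geometrically from $\Theta_{j-1}$ to $\Theta_j$, with the next $p+1$ objective values from (4.4).

We claim that $R_j$ is accepted by any filter whose entries all have violation at least $\Theta_{j+1}$, and that only its last pair remains from it afterwards.

All pairs of $R_j$ have violation at most $\Theta_j<\beta\Theta_{j+1}$, so the initial entries never reject them. For $j=0$ the claim follows from (4.3).

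Let $j\ge1$. Before each copy of $R_{j-1}$, the filter holds only initial entries and, after the first repetition, the last pair of the previous carry. That pair has violation $\Theta_j$, so the induction hypothesis applies to the copy. The surviving pair of the copy has violation $\Theta_{j-1}$ and objective value at least $1-j/r$.

By (4.3) with $\Theta=\Theta_j$, the first pair of the next carry is acceptable for this survivor and for the end of the previous carry, and deletes both. Each further pair of the carry is acceptable for its predecessor and deletes it. This proves the claim.

Thus $R_{r-1}$ is an $\varepsilon$-run of length at least $\prod n_j$, and

$$\sum_{j<r}\ln n_j\ge\sum_{j<r}\big(L-j(a+1/L)\big)-r\ln r-O(r)=\frac{L^2}{2a}-\frac La\ln L-O(L).$$

To bound $M(\varepsilon)$, cover $[\varepsilon,1]$ by $O(L)$ intervals $[\Theta/\sigma,\Theta]$, where $\sigma=\min\{\tau_1,1/\beta\}$. Suppose that $n$ entries of one filter have violations in the same interval. In order of arrival, their objective values fall by more than $\gamma\Theta/\sigma$ at each step. The last has not deleted the first, so (4.3) gives $n-1<C\sigma/\gamma$. □

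**Lemma 4.5.** *Suppose that $\kappa_->\kappa_+$, or that $D$ is a margin rule with $\kappa_-=\kappa_+$. Then there is an infinite $\varepsilon$-run for some $\varepsilon>0$.*

*Proof.* We pass from each pair to the next by a move $(\tau,\varphi)\in A\cap D$, so the filter always has one entry.

Suppose first that $\kappa_+<\kappa<\kappa_-$. Both $A$ and $D$ are preserved by lowering $\varphi$. The definitions of the slopes therefore give $\tau_-<1<\tau_+$ with $(\tau_\pm,\kappa(1-\tau_\pm))\in A\cap D$. Both moves preserve $f+\kappa\theta$.

Start from $(\theta_*,1/2)$. Use the decreasing move when $\theta>\theta_*$ and the increasing move otherwise. Then $\theta\in[\tau_-\theta_*,\tau_+\theta_*]$ and $f=1/2+O(\theta_*)$ throughout. For small $\theta_*$ the run stays in the unit square.

Now let $D=D(\alpha,\delta)$ and $\kappa=\kappa_-=\kappa_+$, so that $\alpha<1$. Follow the same policy, using at step $k\ge1$ the moves

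$$\big(\beta-\sigma_k,\ \delta(\beta-\sigma_k)^{1-\nu}\big)\quad\text{and}\quad\big(1/\alpha,\ -\gamma\alpha^{-\nu}-\sigma_k\big),\qquad \sigma_k=\beta2^{-k}.$$

Both lie in $A\cap D$, and by (2.2) both satisfy $\varphi+\kappa(\tau-1)=O(\sigma_k)$. Hence $\theta\in[\beta\theta_*/2,\theta_*/\alpha]$, and the total variation of $f+\kappa\theta$ is $O(\theta_*)$. Again $f=1/2+O(\theta_*)$. □

Lemmas 4.2–4.5 together give the main result.

**Theorem 4.6.** *Let $D$ satisfy Assumption 2.1. For either envelope, the following statements hold as $\varepsilon\to0$.*

1. *If $\kappa_+=\infty$, then $N(\varepsilon)\le\varepsilon^{-O(1)}$ and $M(\varepsilon)=\Omega(1/\varepsilon)$.*
2. *If $\kappa_-<\kappa_+<\infty$, then $N(\varepsilon)$ satisfies (1.2) and $M(\varepsilon)=O(L)$.*
3. *If $\kappa_->\kappa_+$, or if $D$ is a margin rule with $\kappa_-=\kappa_+$, then $N(\varepsilon)=\infty$.*

*Whatever its slopes, $D$ cannot have both $N(\varepsilon)\le\varepsilon^{-O(1)}$ and $M(\varepsilon)=o(1/\varepsilon)$.*

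The expansion (1.2) is familiar from another problem. When $1/\beta$ is an integer, it also describes the number of partitions of $\lfloor1/\varepsilon\rfloor$ into powers of $1/\beta$; see Mahler [9] and de Bruijn [3].

Finiteness of $N(\varepsilon)$ for all $\varepsilon$ gives $\liminf\theta_k=0$ along infinite runs. Convergence of the whole sequence has a different threshold. The advantage of the slanting envelope in this respect, under ordinary dominance, goes back to [2].

**Theorem 4.7.** *For a margin rule $D(\alpha,\delta)$, every infinite run satisfies $\theta_k\to0$ if and only if $\nu=1$ and $\delta<\gamma(1-\beta)$.*

*Proof.* Under the stated condition, (2.2) gives $\kappa_-<\gamma<\kappa_+$. Choose $\kappa\in(\kappa_-,\gamma)$ and apply Lemma 4.1 with $t_0=1$. If $i<l$ are in $S_t$, then $f_l+\gamma\theta_l<f_i$ is impossible, since it would give $P_l<P_i$. Hence $\theta_l<\beta\theta_i$. So if $\theta_t\ge\varepsilon$, all members of $S_t$ have violation at least $\varepsilon$. There are finitely many such codes, and therefore finitely many such times.

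For the converse, Remark 3.2 allows us to use a smaller rule.

If $\nu=0$, use $D(1,0)$. Let $\omega_k=2^{-k}\min\{\beta,1/(2\gamma)\}$, $g_1=1$ and $g_{k+1}=g_k-2\gamma\omega_k$. Present $(1,g_k)$ and then $(\omega_k,g_k)$, for $k=1,2,\dots$. Both pairs are accepted, and the second is then the only entry. The violation equals $1$ infinitely often.

If $\nu=1$ and $\delta\ge\gamma(1-\beta)$, use $D(1,\gamma(1-\beta))$. Put $P=f+\gamma\theta$, $p_k=\frac12+2^{-k}$ and $\theta_*=\min\{1,1/(2\gamma)\}$. For $0<\sigma<\beta$, the move $(\beta-\sigma,\gamma(1-\beta))$ lies in $A\cap D$ and lowers $P$ by $\gamma\sigma\theta$.

Let sweep $k$ start at the pair with $\theta=\theta_*$ and $P=p_k$, and repeat this move. The total loss of $P$ is at most $\gamma\sigma\theta_*/(1-\beta)$. We can therefore choose $\sigma$ so small, and the sweep so long, that its last pair $u_k$ satisfies $f_{u_k}>p_{k+1}$ and, for $k>1$, $\theta_{u_k}\le\theta_{u_{k-1}}$.

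Every pair of sweep $k+1$ has $f+\gamma\theta\le p_{k+1}<f_{u_k}$, so it is acceptable for $u_k$. The pair $u_{k+1}$ dominates $u_k$ and is left as the only entry. The sweeps stay in the unit square and form a run with $\theta=\theta_*$ infinitely often. □

The conflict between time and storage in Theorem 4.6 disappears when scale invariance is dropped. We borrow the idea of a fixed logarithmic grid from [8], in one coordinate only. Let *column* $j\ge1$ consist of the pairs with $\beta^j\le\theta<\beta^{j-1}$, where $\theta=1$ is assigned to column 1. Under the *grid rule*, a new pair deletes the entry in its own column and nothing else.

**Theorem 4.8.** *Let $0<\varepsilon<1$. Under the grid rule, with either envelope, $M(\varepsilon)\le\lceil L/a\rceil$, and every run contains $O(1/\varepsilon)$ pairs with $\theta\ge\varepsilon$. If $\gamma\le1-\beta$, this storage is optimal: every policy whose filter always consists of fewer than $\lceil L/a\rceil$ previously accepted pairs admits an infinite $\varepsilon$-run.*

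*Proof.* The first $\lceil L/a\rceil$ columns cover the violations in $[\varepsilon,1]$, and each holds at most one entry. Two successive pairs in column $j$ have $\tau\ge\beta$, so the objective falls between them by more than $\gamma\beta^j$. The column thus receives at most $1+\beta^{-j}/\gamma$ pairs. Summing over $j$ proves the first statement.

For the second, choose $\lceil L/a\rceil$ numbers in $[\varepsilon,1]$ with successive ratios below $\beta$, and form the pairs $(\theta,1-\theta)$. If $\theta'<\theta$ are two of these numbers, then $\theta'<\beta\theta$ and $\theta-\theta'>(1-\beta)\theta\ge\gamma\theta$. So each pair is acceptable for every other. At any time one of them is absent from the filter, and it can be presented next. □

For a single acceptance margin and a single deletion margin, the results take the following form.

**Corollary 4.9.** *Let $0<\gamma<1$, $\beta=1-\gamma$ and $D=D(1-\delta,\delta)$ with $0\le\delta<1$. Then the following table holds.*

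| Deletion margin | $N(\varepsilon)$ for small $\varepsilon$ | $\theta_k\to0$ on all infinite runs |
|---|---|---|
| $\delta=0$ | $O(L/\varepsilon)$ | slanting envelope only |
| $0<\delta<\gamma^2$ | given by (1.2) | slanting envelope only |
| $\gamma^2\le\delta<\gamma$ | given by (1.2) | neither envelope |
| $\delta\ge\gamma$ | $\infty$ | neither envelope |

*Proof.* By (2.2), $\kappa_-<\kappa_+$ is equivalent to $\delta^2/(1-\delta)^{1-\nu}<\gamma^2/(1-\gamma)^{1-\nu}$, that is, to $\delta<\gamma$. Theorems 4.6 and 4.7 give everything except the bound for $\delta=0$.

In that case, let $z_i$ and $z_l$ with $i<l$ belong to an $\varepsilon$-run and share a column. Some $u\in\mathcal F_{l-1}$ has $\theta_u\le\theta_i$ and $f_u\le f_i$. Since $\theta_l\ge\beta\theta_u$, acceptance gives $f_l<f_i-\gamma\varepsilon$. Each of the $O(L)$ columns therefore receives $O(1/\varepsilon)$ pairs. □

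It remains to show that long runs can arise from optimization steps. We measure optimality by

$$\chi(w)=\max\Big\{|c(w)|,\ \min_\lambda\|\nabla f(w)+\lambda\nabla c(w)\|\Big\}.$$

**Theorem 4.10.** *Let $\gamma<1$ and $\varepsilon\le1/2$, and let an $\varepsilon$-run of length $n\le\infty$ be given. In each of the following settings, Algorithm 3.2 generates $2n$ successive iterates with $\chi\ge\varepsilon$, on a $C^\infty$ problem (1.1) with $\|\nabla c\|\ge1$ everywhere.*

1. *The variables $x,y$ are scalars, and $B$ is the exact Hessian of the Lagrangian. The problem depends on the run. The derivatives of $f$ and $c$ of each positive order, and the values of $f$ on $\{|c|\le1\}$, are bounded independently of the run and of $\varepsilon$.*
2. *The problem is a fixed one in three variables, and the iterates lie in $[0,2]^3$. The matrices $B$ are chosen from a compact set of positive definite matrices that depends only on $\varepsilon$.*

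*Proof.* Write the run as $z_k=(\theta_k,\bar f_k)$. In both settings the iterates alternate between feasible points with a high objective value and points whose pairs are $z_1,z_2,\dots$.

(1) We use Hermite interpolation, in the manner of Cartis, Gould and Toint [1]. Set

$$(c_i,F_i,b_i)=(0,2,1)\quad\text{for odd }i,\qquad (c_{2k},F_{2k},b_{2k})=(\theta_k,\bar f_k,\theta_k),$$

and use $(0,2,1)$ for all indices beyond the end of a finite run. Take $f_2(y)=-y$ and $c(x,y)=y-g(x)$, where for $i\ge1$

$$(g,g',g'')(i)=(0,\ c_{i+1},\ 0),\qquad (f_1,f_1',f_1'')(i)=(F_i+c_i,\ c_{i+1}-b_i,\ b_i).$$

To construct $g$ and $f_1$, multiply the prescribed Taylor polynomials by disjoint translates of one smooth cutoff function that equals 1 near 0, and sum. The data are bounded, so the stated bounds hold.

At $w_i=(i,c_i)$ the pair is $(c_i,F_i)$, and $B={\rm diag}(b_i,0)$ for any multiplier. The linearized constraint is $d_y=c_{i+1}d_x-c_i$. On it,

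$$q(d)=c_i-b_id_x+\tfrac12b_id_x^2.$$

The minimizer has $d_x=1$, lies inside the trust region, and leads to $w_{i+1}$.

For $i=2k-1$ we have $q(d)=-1/2$, and the objective decreases by at least 1. The trial pair $z_k$ is acceptable for $(0,2)$ and for the current filter $\mathcal F_{k-1}$. For $i=2k$ we have $q(d)=\theta_k/2>0$. The trial point is feasible and hence acceptable, and the filter becomes $\mathcal F_k$.

Finally, $\chi(w_{2k})\ge\theta_k\ge\varepsilon$. For odd $i$, the derivative of $f$ along the tangent vector $(1,c_{i+1})$ is $-1$, so $\chi(w_i)\ge1/\sqrt2$.

(2) Let $\psi$ be smooth, with $\psi(0)=0$ and $\psi=1$ on $[1,\infty)$. Consider

$$\min\ (x-2)^2\quad\text{s.t.}\quad y_2+\psi(x)y_1=0.$$

The origin has pair $(0,4)$ and $\chi=4$. The point $w=(x,\theta_k,0)$ with $x=2-\bar f_k^{1/2}\in[1,2]$ has pair $z_k$. Whenever $v^{\rm T}w>0$, the BFGS matrix

$$B(v)=I-\frac{ww^{\rm T}}{w^{\rm T}w}+\frac{vv^{\rm T}}{v^{\rm T}w}$$

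is positive definite and satisfies $B(v)w=v$.

At the origin take $v=-\nabla f(0)=(4,0,0)$. The unconstrained minimizer of $q$ is $d=w$, and it satisfies the linearized constraint. We have $q(d)=-2x$, while the objective decreases by $x(4-x)\ge2x$. The pair $z_k$ is acceptable for $(0,4)$ and for $\mathcal F_{k-1}$, so the step succeeds.

At $w$ we have $\nabla c(w)=(0,1,1)$. Take $v=\nabla f(w)+(3/\theta_k)\nabla c(w)$, for which $v^{\rm T}w=3-2x(2-x)\ge1$. The step $d=-w$ satisfies the linearized constraint, and $\nabla f(w)+B(v)d$ is a multiple of $\nabla c(w)$. So $d$ solves the subproblem. Moreover,

$$q(d)=2x(2-x)+\tfrac12v^{\rm T}w>0.$$

The method inserts $z_k$ and returns to the origin.

Both matrices depend continuously on $z_k\in[\varepsilon,1]\times[0,1]$, which gives the compactness. □

In the setting of Corollary 4.9, part 1 shows that every $\delta>0$ makes the worst-case iteration count of Algorithm 3.2 superpolynomial in $1/\varepsilon$, even with exact Hessians in two variables. For $\delta\ge\gamma$, which includes the deletion rule of [10], part 2 gives bounded iterates and bounded Hessian approximations for which no limit point is a KKT point.

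## 5 Conclusions

For bounded pairs and scale-invariant rules satisfying Assumption 2.1, allowing a new pair to delete an entry of smaller violation reduces the storage to $O(\ln(1/\varepsilon))$. It also makes the worst-case run superpolynomial. When $\kappa_-<\kappa_+<\infty$, the length of that run is given by (1.2). When the deletion margin reaches the acceptance margin, the filter no longer forces feasibility. The grid rule avoids both effects, and it can replace (2.16) in [10] without any change to the acceptance test.

Our upper bounds count filter insertions, not all iterations of a method. The examples of Theorem 4.10 concern an SQP method, and we have not shown that the augmented Lagrangian steps of [10] generate the same runs. The boundary case $\kappa_-=\kappa_+$ remains open for rules other than margin rules.
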